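# Resistance versus resolution in convex clustering: How large can the breakdown point be with $k$ clusters?

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex clustering with the entrywise Huber loss is known to have breakdown point at least one half when the fusion penalty is strong enough. We show that this tuning fuses every data set into one cluster, and we determine how much resistance remains when several clusters are returned. With uniform weights and the Euclidean fusion penalty, the largest breakdown point compatible with $k$ equal clusters is $1-\sqrt{(1-k^{-2})/3}$ for even $k$ and $1-\sqrt{(1+k^{-1})/3}$ for odd $k$, to within one observation and in high enough dimension. No coercive convex loss improves the first value. For all sufficiently large odd $k$ we also find the optimum over these losses, which exceeds the second value but lies below $1-1/\sqrt3\approx0.423$. This constant is a sharp threshold for large samples. Above it, every fit contains a cluster of linear size. Below it, in high dimension, every sufficiently fine partition can be returned. The upper bounds hold for all data, and the matching examples are specially arranged open sets of data.

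**Keywords:** Breakdown point, convex clustering, fusion penalty, Huber loss, spatial ranks.

## 1 Introduction

Convex clustering gives each observation its own centroid and merges the centroids through a fusion penalty (Pelckmans et al., 2005; Hocking et al., 2011). Under the squared error loss, one outlier can make the estimate arbitrarily large. Sun et al. (2025) replaced this loss by the Huber loss and proved that a strong enough penalty then yields a breakdown point of at least $1/2$. They also conjectured that general graph penalties enhance resistance.

By translation equivariance, their breakdown point cannot be raised. What remains to be improved is the tuning condition, since under it the estimator returns a single cluster whatever the data (Proposition 1). We therefore ask how large the breakdown point can be when the estimator returns $k$ clusters.

One might expect an answer of order $1/k$, because a distant cluster resembles a group of outliers. In high dimension the answer tends to $1-1/\sqrt3$ instead, and it depends on the parity of $k$. We compute it for every $k$ for the estimator of Sun et al. (Theorem 2). We then optimize over the loss, for even $k$ and for sufficiently large odd $k$ (Theorem 3). The odd case is the hardest, and it shows that the parity effect persists for every convex loss. Theorem 4 identifies $1-1/\sqrt3$ as the threshold for a giant cluster. These results use uniform weights. Theorem 5 gives an asymptotic upper bound for fixed weight graphs without dominant vertices, when the class labels are random.

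**Related work.** The closest result is the theorem of Sun et al. (2025). We know of no earlier result relating the breakdown point of convex clustering to the sizes of its clusters. Hennig (2023) discusses qualitatively the conflict between a high breakdown point and small clusters. Wang and Allen (2021) allow general convex losses and show that a large penalty fuses all observations. For the squared error loss, Panahi et al. (2017) give recovery conditions, and Nguyen and Mamitsuka (2021) and Dunlap and Mourrat (2024) give obstructions to recovery. Our certificates for fusing a cluster follow that literature. We also use spatial ranks (Möttönen and Oja, 1995) and the classical fact that the cosines of the angles of a triangle sum to at least one.

## 2 Convex Clustering with a General Loss

Let $X\in\mathbb R^{n\times p}$ have rows $X_i$, and let $\|\cdot\|$ be the Euclidean norm. A *loss* is a convex function $\rho:\mathbb R^p\to\mathbb R$ that tends to infinity at infinity. For $\lambda>0$, a *fit* is any minimizer $U$ of
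$$
\sum_{i=1}^n\rho(X_i-U_i)+\lambda\sum_{i<i'}w_{ii'}\|U_i-U_{i'}\|. \tag{1}
$$
Its *clusters* are the maximal sets of indices with equal rows. The weights are symmetric and nonnegative, and $w_{ii'}=1$ unless we say otherwise.

Let $\ell_\tau(t)=t^2/2$ for $|t|\le\tau$, and $\ell_\tau(t)=\tau|t|-\tau^2/2$ otherwise. Sun et al. use the *entrywise Huber loss* $\sum_j\ell_\tau(x_j)$. We also consider the *radial Huber loss* $\ell_\tau(\|x\|)$. Write $T\in(0,\infty]$ for the supremum of the norms of the subgradients of $\rho$. For the two Huber losses, $T=\tau\sqrt p$ and $T=\tau$ respectively.

A matrix $U$ is a fit if and only if there are $g_i\in\partial\rho(X_i-U_i)$ and $z_{ii'}=-z_{i'i}$ such that
$$
g_i=\lambda\sum_{i'\ne i}w_{ii'}z_{ii'},\qquad \|z_{ii'}\|\le1,\qquad z_{ii'}=\frac{U_i-U_{i'}}{\|U_i-U_{i'}\|}\ \text{ if }U_i\ne U_{i'}. \tag{2}
$$

**Theorem 1 (Informal statement).** *With uniform weights, the best breakdown point compatible with many equal clusters is close to $1-1/\sqrt3$. Even numbers of clusters approach this value from above, and odd numbers from below.*

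## 3 Breakdown Point Analysis

**Definition 1** (Donoho and Huber, 1983). The breakdown point $\varepsilon^*=\varepsilon^*(X)$ is the least $m/n$ for which the fits to all matrices differing from $X$ in at most $m$ rows form an unbounded set.

We start with two preliminary facts, proved in Appendix S.1. Part (b) of the lemma is in substance due to Sun et al.

**Lemma 1.**

(a) *For any loss and weights, if $\varepsilon^*>m/n$ with $m\ge1$, then $Tm\le\lambda\sum_{i\in I,\,i'\notin I}w_{ii'}$ for every set $I$ of $m$ rows. With uniform weights this reads $T\le\lambda(n-m)$.*

(b) *For either Huber loss with uniform weights, if $m<n/2$ and $T<\lambda(n-m)$, then $\varepsilon^*>m/n$ for all $X$.*

**Proposition 1.** *Let $0\le m<n$ and $T<\lambda(n+m)/2$. Any $X$ can be altered in at most $m$ rows so that every fit has one cluster.*

The tuning condition of Sun et al. is $\tau\sqrt p<\lambda\lfloor n/2\rfloor$. The case $m=0$ shows that under this condition every fit has one cluster.

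Now let $k\ge2$ divide $n$. Define $\varepsilon_k^{\rm H}$ as the largest value of $\varepsilon^*(X)$ under the entrywise Huber loss, over all $\lambda,\tau$ and all $X\in\mathbb R^{n\times p}$ that have a fit with $k$ clusters of size $n/k$. Define $\varepsilon_k^{\rm all}$ in the same way, maximizing over all losses as well.

**Theorem 2.** *Let*
$$
\kappa_k=\begin{cases}\sqrt{(1-k^{-2})/3},&k\text{ even},\\ \sqrt{(1+k^{-1})/3},&k\text{ odd}.\end{cases}
$$
*For every $p$ we have $\varepsilon_k^{\rm H}\le1-\kappa_k+1/n$. If $p$ is an integer multiple of $k^2\kappa_k^2$, or is sufficiently large in terms of $n$, then $\varepsilon_k^{\rm H}\ge1-\kappa_k$.*

The proof uses the following notation. A *configuration* is a finite set of distinct points $x_a$ with masses $\pi_a>0$. Put
$$
d_{ab}=\|x_a-x_b\|,\qquad u_{ab}=\frac{x_a-x_b}{d_{ab}},\qquad R_a=\sum_{b\ne a}\pi_bu_{ab}.
$$
We call $R_a$ the *rank* of $x_a$. Antisymmetry gives $\sum_a\pi_aR_a=0$.

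**Lemma 2.** *A configuration of total mass $W$ satisfies*
$$
\sum_a\pi_a\Big(\|R_a\|^2+\frac{\pi_a^2}{3}\Big)=\frac{W^3}{3}+2\sum_{a<b<c}\pi_a\pi_b\pi_c\,e_{abc}, \tag{3}
$$
*where $e_{abc}$ is symmetric in its indices and*
$$
e_{abc}=\frac12\|u_{ab}-u_{ac}\|^2\Big(\frac{d_{ab}+d_{ac}}{d_{bc}}-1\Big)\ge0. \tag{4}
$$

*Proof.* Let $\phi_a,\phi_b,\phi_c$ be the angles of the possibly degenerate triangle $x_ax_bx_c$. Define $e_{abc}=\cos\phi_a+\cos\phi_b+\cos\phi_c-1$. Then
$$
\sum_a\pi_a\|R_a\|^2=\sum_{a\ne b}\pi_a\pi_b^2+2\sum_{a<b<c}\pi_a\pi_b\pi_c(1+e_{abc}),
$$
and expanding $W^3$ gives (3). Next, take the inner product of $x_b-x_c=d_{ab}u_{ba}-d_{ac}u_{ca}$ with $u_{ba}-u_{ca}$. This gives $d_{bc}(\cos\phi_b+\cos\phi_c)=(d_{ab}+d_{ac})(1-\cos\phi_a)$, and (4) follows. ∎

On a line, (3) is the usual tie correction for the variance of ranks.

*Proof of Theorem 2.* We prove the upper bound here and construct the matching examples in Section 4. Lemma 1(a) with $m=n\varepsilon^*-1$ shows that, for any $\kappa\le1$,
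$$
T\ge\lambda n\kappa\quad\Longrightarrow\quad\varepsilon^*\le1-\kappa+1/n. \tag{5}
$$
When $m=0$ the conclusion is trivial.

Regard the distinct centroids of a fit as a configuration, giving the cluster $C_a$ mass $|C_a|/n$. When (2) is averaged over $C_a$, the terms internal to $C_a$ cancel, so
$$
\lambda nR_a=\frac1{|C_a|}\sum_{i\in C_a}g_i. \tag{6}
$$
For the entrywise Huber loss, every entry of every $R_a$ therefore lies in $[-t,t]$, where $t=\tau/(\lambda n)$.

Suppose there are $k$ equal clusters, and fix a coordinate $j$. The numbers $R_{1j},\dots,R_{kj}$ sum to zero, and one of the two signs occurs at most $\lfloor k/2\rfloor$ times. Hence
$$
\sum_aR_{aj}^2\le t\sum_a|R_{aj}|\le2\lfloor k/2\rfloor t^2.
$$
Summing over $j$ and applying Lemma 2 gives
$$
2\lfloor k/2\rfloor\,pt^2\ \ge\ \sum_a\|R_a\|^2\ \ge\ \frac{k^2-1}{3k}.
$$
Thus $T/(\lambda n)=t\sqrt p\ge\kappa_k$, and (5) applies. ∎

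In this proof, parity enters through the coordinates of the loss. A rotation-invariant loss reduces the effect, but no loss removes it. For even $k$, put $\bar\kappa_k=\kappa_k$. For odd $k$, put
$$
\bar\kappa_k=\frac{\sqrt{(k-1)^2-\zeta^2}}{k},\qquad\text{where }\zeta>0\text{ solves }\ \zeta^2+\zeta=\frac{2k(k-2)}3. \tag{7}
$$

**Theorem 3.** *Let $p\ge2$. For every $k\ge2$ dividing $n$, the radial Huber loss gives $\varepsilon_k^{\rm all}\ge1-\bar\kappa_k$. There is an absolute constant $k_0$ such that*
$$
\varepsilon_k^{\rm all}\le1-\bar\kappa_k+1/n
$$
*for every even $k$ and every odd $k\ge k_0$.*

The lower bound is proved in Section 4 and the upper bound in Appendix S.2. Along odd $k$,
$$
1-\bar\kappa_k=1-\frac1{\sqrt3}-\Big(\frac1{\sqrt2}-\frac1{\sqrt3}\Big)\frac1k+O(k^{-2}).
$$
So in large samples, a large odd number of equal clusters costs more resistance than any even number.

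The next theorem allows clusters of arbitrary sizes. Its proof is in Appendix S.3.

**Theorem 4.**

(a) *For every loss, dimension and data set, the proportion $\pi_{\max}$ of observations in the largest cluster of any fit satisfies*
$$
\pi_{\max}^2\ge1-3(1-\varepsilon^*+1/n)^2.
$$

(b) *Let $0<\varepsilon<1-1/\sqrt3$. For every sufficiently large $p$ there is $s>0$ with the following property. For any $n$, the entrywise Huber estimator with $\tau\sqrt p=\lambda n(1-\varepsilon)$ has $\varepsilon^*\ge\varepsilon$ at all data sets. Moreover, every partition into parts of size at most $sn$ is its output on a nonempty open set of data.*

Finally, we bound what a different graph can achieve. Let $D_i=\sum_{i'\ne i}w_{ii'}$ and $D=\sum_iD_i>0$. Call a sequence of weights *diffuse* if any $o(n)$ rows have total degree $o(D)$. All regular graphs are diffuse, whether sparse or dense.

**Theorem 5.** *Let the weights be nonrandom and diffuse. Assign the rows independently to classes $C_1,\dots,C_k$ with fixed probabilities $\pi_a>0$. The data, dimension, loss and $\lambda$ are arbitrary and may vary with $n$. Suppose that, as $n\to\infty$, a fit has clusters $\widehat C_1,\dots,\widehat C_k$, and possibly others, with $|\widehat C_a\triangle C_a|=o_P(n)$. Then*
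$$
\varepsilon^*\le1-\sqrt{\Big(1-\sum\nolimits_a\pi_a^3\Big)\big/3}+o_P(1).
$$

The proof is in Appendix S.4. For an even number of equally likely classes, the right side tends to the value $1-\kappa_k$ of Theorem 2.

## 4 Construction

We first turn a configuration with small ranks into data.

**Lemma 3.** *Let $C_1,\dots,C_k$ partition the rows, and let $(x_a)$ be a configuration with masses $|C_a|/n$. Suppose that $\lambda n\max_a\|R_a\|_\infty<\tau$ for the entrywise Huber loss, or that $\lambda n\max_a\|R_a\|<\tau$ for the radial one. Then there is $\delta>0$ such that the following holds for all large $\Delta$. If $\|X_i-\Delta x_a\|<\delta$ for all $a$ and $i\in C_a$, the fit is unique and its clusters are the $C_a$.*

*Proof.* Let $\bar X_a$ be the mean of the data in $C_a$, and let $(y_a)$ minimize
$$
\frac12\sum_a\pi_a\|\bar X_a-y_a\|^2+\lambda n\sum_{a<b}\pi_a\pi_b\|y_a-y_b\|.
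$$
Optimality gives $\|\bar X_a-y_a\|\le\lambda n$. So for large $\Delta$ the $y_a$ are distinct, their ranks $R_a'$ are uniformly close to $R_a$, and $\bar X_a-y_a=\lambda nR_a'$.

Set $U_i=y_a$ for $i\in C_a$, and set $z_{ii'}=(X_i-X_{i'})/(\lambda|C_a|)$ within $C_a$. For small $\delta$ we have $\|z_{ii'}\|\le1$, and each residual $X_i-\bar X_a+\lambda nR_a'$ lies in the interior of the quadratic region of the loss. Hence (2) holds. The objective is convex and is strictly convex near $U$, so $U$ is the only fit. ∎

Call a list of pairs (mass, vector) *attainable* if the vectors are limits of the ranks of configurations with these masses. For any unit vector $v$, attainability is preserved by the *split*
$$
(\pi'+\pi'',\,R)\ \longrightarrow\ (\pi',\,R+\pi''v),\quad(\pi'',\,R-\pi'v). \tag{8}
$$
To see this, move mass $\pi'$ a vanishing distance in direction $v$. The other ranks do not change in the limit. Since the inequalities in Lemma 3 are strict, it suffices to check them on an attainable list.

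For $\kappa\ge1/2$, we use the tuning
$$
n\kappa<T/\lambda<\lfloor n\kappa\rfloor+1. \tag{9}
$$
Lemma 1(b) then applies to every integer $m<n(1-\kappa)$, so $\varepsilon^*\ge1-\kappa$. In the two proofs below, $h=\lfloor k/2\rfloor$. We give each cluster unit mass and divide the ranks by $k$ at the end.

*Proof of Theorem 2 (lower bound).* Let
$$
Q=k^2\kappa_k^2=(k-h)^2+(h^2-1)/3,
$$
and suppose that $p/Q$ is an integer. Divide the coordinates into blocks $1,\dots,h$. Block $t<h$ has $tp/Q$ coordinates, and block $h$ has the rest. This is possible because $h(h-1)/2<Q$.

For $1\le a\le h$, let $S_a$ equal $-\sqrt{Q/p}$ on the blocks $t<a$ and $+\sqrt{Q/p}$ on the others. Let $\bar S_j$ be the mean of $S_1,\dots,S_j$. For $j<h$, the vector $\bar S_j-S_{j+1}$ equals $(2t/j)\sqrt{Q/p}$ on each block $t\le j$ and vanishes elsewhere. Therefore
$$
\|\bar S_j-S_{j+1}\|^2=\frac4{j^2}\sum_{t\le j}t^3=(j+1)^2. \tag{10}
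$$
The updating formula for sums of squares gives
$$
hQ=\sum_{a\le h}\|S_a\|^2=h\|\bar S_h\|^2+\sum_{j<h}\frac{j}{j+1}(j+1)^2,
$$
so $\|\bar S_h\|=k-h$.

Place mass $h$ at each of the points $\pm\bar S_h$. If $k$ is odd, also place unit mass at the origin. The ranks of these points are $\pm\bar S_h$ and $0$. By (10), $v=(S_{j+1}-\bar S_j)/(j+1)$ is a unit vector, and (8) splits $(j+1,\bar S_{j+1})$ into $(1,S_{j+1})$ and $(j,\bar S_j)$. Do this for $j=h-1,\dots,1$, and likewise on the negative side.

The resulting attainable list consists of $\pm S_1,\dots,\pm S_h$, together with $0$ if $k$ is odd. After division by $k$, all its entries are at most $\kappa_k/\sqrt p$ in absolute value. Lemma 3 and (9) finish this case.

For other $p$, use only $p'$ coordinates, where $p'$ is the largest multiple of the integer $3Q$ not exceeding $p$. For large $p$ we have $n\kappa_k\sqrt{p/p'}<\lfloor n\kappa_k\rfloor+1$, and we choose $T/\lambda$ between these two numbers. ∎

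*Proof of Theorem 3 (lower bound).* We work in a plane and put $L=k\bar\kappa_k$. For even $k$, start with two points of mass $h$. For odd $k$, start with an isosceles triangle with mass $h$ at each base vertex and unit mass at the apex. Choose its base angle $\alpha$ so that $2h\cos\alpha=\zeta$. The squared norms of the ranks are then
$$
h^2+1+\zeta\ \text{ at the base},\qquad 4h^2-\zeta^2=L^2\ \text{ at the apex}. \tag{11}
$$
In both cases, using (7) when $k$ is odd, each of the two points of mass $q=h$ has a rank $R$ with
$$
\|R\|^2+(q^2-1)/3=L^2,\qquad\|R\|\ge q. \tag{12}
$$
If $q\ge2$, choose a unit vector $v$ with $\langle R,v\rangle=-(q-2)/3$. Split $(q,R)$ into $(1,R+(q-1)v)$ and $(q-1,R-v)$. The squared norms of the two new vectors exceed $\|R\|^2$ by $(q^2-1)/3$ and $(2q-1)/3$, so both pieces satisfy (12).

Repeating this gives $k$ unit masses whose vectors all have norm $L$. Lemma 2 shows that $\bar\kappa_k\ge1/2$, so Lemma 3 and (9) apply. ∎

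## 5 Numerical Illustration

Table 1 evaluates the two formulas.

| $k$ | 2 | 3 | 4 | 5 | 6 | 7 | 10 | 11 | $\infty$ |
|---|---|---|---|---|---|---|---|---|---|
| $1-\kappa_k$ | .500 | .333 | .441 | .368 | .431 | .383 | .426 | .397 | .423 |
| $1-\bar\kappa_k$ | .500 | .423 | .441 | .410 | .431 | .411 | .426 | .413 | .423 |

*Table 1: Breakdown points for the entrywise and radial Huber losses. In the second row, the entries for small odd $k$ are attained but are not proved optimal.*

For a concrete case, take $n=100$ and $p=5$. Place four tight groups of 25 observations around the points $\pm\Delta(1,1,1,1,\pm\delta)$, with $\delta$ small and $\Delta$ large. With $\tau/\lambda=25.02$, the entrywise Huber estimator recovers the four groups and has breakdown point exactly $0.45$. No loss does better with four equal clusters. With five equal clusters, the same estimator has breakdown point at most $0.37$, for any data, dimension and tuning.

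## 6 Conclusions

The fusion penalty must be strong enough to hold back outliers and weak enough to leave clusters apart. For uniform weights and many clusters, these requirements meet at the breakdown point $1-1/\sqrt3$.

Our examples have correct labels on the clean data and bounded centroids under contamination. They do not guarantee correct labels under contamination. Indeed, if $n/3<m<n$ and $\varepsilon^*>m/n$, then $T\le\lambda(n-m)<\lambda(n+m)/2$, so $m$ outliers can fuse all observations by Proposition 1.

Our proof gives no explicit value of $k_0$, and we conjecture that $k_0=3$ suffices. Data-dependent weights and non-Euclidean fusion penalties are not covered.

# Appendix

## S.1 Proofs of Lemma 1 and Proposition 1

*Proof of Lemma 1.* (a) Take a nonzero $g\in\partial\rho(x_0)$ and put $v=g/\|g\|$. Replace the rows in $I$ by $tv$, and let $t\to\infty$. The fits stay bounded by assumption, and the $g_i$ stay bounded by (2). For $i\in I$, monotonicity of subgradients gives
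$$
\langle g_i-g,\ tv-U_i-x_0\rangle\ge0.
$$
Hence $\liminf\langle g_i,v\rangle\ge\|g\|$. Summing (2) over $I$ yields $m\|g\|\le\lambda\sum_{i\in I,\,i'\notin I}w_{ii'}$. Now take the supremum over $g$.

(b) Let $N(x)=\tau\|x\|_1$ for the entrywise loss and $N(x)=\tau\|x\|$ for the radial loss. Then $\rho-N$ is bounded and $N\le T\|\cdot\|$. Let $I$ be a set of $m$ rows containing the altered ones. For a fit $U$, put
$$
A=\sum_{i\notin I}N(U_i),\qquad B=\sum_{i\in I}N(U_i),\qquad E=\sum_{i\in I,\,i'\notin I}\|U_i-U_{i'}\|.
$$
Comparing $U$ with the zero matrix gives $A-B+\lambda E\le C$, where $C$ does not depend on the contamination. The triangle inequality gives $(n-m)B\le mA+TE$. Therefore
$$
\Big(1-\frac m{n-m}\Big)A+\Big(\lambda-\frac T{n-m}\Big)E\le C.
$$
Both coefficients are positive, so $A$ and $E$ are bounded, and hence so is $B$. ∎

*Proof of Proposition 1.* Keep a set $G$ of $n-m$ rows, and let $u$ minimize $\sum_{i\in G}\rho(X_i-u)$. Choose $g_i\in\partial\rho(X_i-u)$ with $\sum_{i\in G}g_i=0$. Replace the other rows by $u+x_*$, where $x_*$ minimizes $\rho$.

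Write $P(U)=\sum_{i<i'}\|U_i-U_{i'}\|$. For every $U$,
$$
\frac{n+m}2\sum_{i\in G}\langle g_i,U_i\rangle
=\frac12\sum_{\substack{i<i'\\ i,i'\in G}}\langle g_i-g_{i'},U_i-U_{i'}\rangle+\sum_{i\in G,\,i'\notin G}\langle g_i,U_i-U_{i'}\rangle\le TP(U).
$$
By convexity, the objective at $U$ exceeds its value at the matrix with all rows $u$ by at least $\{\lambda-2T/(n+m)\}P(U)$. So every fit has $P(U)=0$. ∎

## S.2 Proof of Theorem 3 (upper bound part)

For any loss, (6) gives $T\ge\lambda n\max_a\|R_a\|$. By (5), it suffices to show that $k$ distinct points of mass $1/k$ satisfy $\max_a\|R_a\|\ge\bar\kappa_k$. For even $k$ this follows from Lemma 2.

Let $k=2h+1$. Consider all configurations of total mass one that have at least two points and whose masses are multiples of $1/k$. They may be taken to lie in $\mathbb R^k$. We minimize
$$
M=\max_a\big(\|R_a\|^2+\pi_a^2/3\big)
$$
over this class. The triangle in (11), with its masses divided by $k$, has $M=\bar\kappa_k^2+1/(3k^2)$. It is enough to prove that this triangle is optimal for large $k$.

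We use the following observation twice. Suppose a group of points has mass $W$ bounded away from zero. Suppose also that the points outside the group contribute a common vector $F+o(1)$ to the ranks of all but $o(1)$ of its mass. The ranks computed within the group have weighted mean zero, so Lemma 2 applied to the group gives
$$
M\ge\|F\|^2+W^2/3-o(1). \tag{S.1}
$$

**Step 1. A minimizer exists and is not collinear.** Fix $k$. Take a minimizing sequence with fixed masses, diameter one and convergent points. Merge the points that have the same limit. At least two points remain, and (S.1) applied to each merged group shows that the limit is a minimizer.

From now on $M$ denotes the minimum. Put $\eta=M-1/3$ and $\theta=\sqrt{2/3}$. Since $\zeta=\theta k+O(1)$, comparison with the triangle gives
$$
\eta\le\frac{\theta-2/3+o(1)}k,\qquad\text{where }\theta-\frac23<\frac16. \tag{S.2}
$$
Lemma 2 expresses $\eta$ as a sum of nonnegative terms:
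$$
\eta=2\sum_{a<b<c}\pi_a\pi_b\pi_ce_{abc}+\sum_a\pi_a\big(M-\|R_a\|^2-\pi_a^2/3\big). \tag{S.3}
$$
In a collinear configuration, one end point has mass $\pi\le h/k$. Then $M\ge(1-\pi)^2+\pi^2/3\ge1/3+1/(3k)$, which contradicts (S.2) for large $k$.

**Step 2. The ranks point away from a common origin.** At a minimum of a maximum of smooth functions, some convex combination of the gradients of the maximal functions vanishes. Write its coefficients as $\pi_a\gamma_a$, with $\gamma_a=0$ for the other indices, and put $y_a=\gamma_aR_a$. Let $P_{ab}$ be the projection orthogonal to $u_{ab}$.

Moving each $x_a$ with velocity $y_a$ changes $R_a$ at the rate $\sum_{b\ne a}\pi_bP_{ab}(y_a-y_b)/d_{ab}$. Stationarity therefore gives
$$
\sum_{a<b}\pi_a\pi_b\|P_{ab}(y_a-y_b)\|^2/d_{ab}=0.
$$
So $y_a-y_b=\mu_{ab}(x_a-x_b)$ for some scalars $\mu_{ab}$. The three scalars agree on any nondegenerate triangle. Since the configuration is not collinear, they all equal one number $\mu$. Using $\sum_a\pi_aR_a=0$, we get
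$$
\mu\sum_{a<b}\pi_a\pi_bd_{ab}=\sum_a\pi_a\langle R_a,y_a\rangle=\sum_a\pi_a\gamma_a(M-\pi_a^2/3)>0.
$$
After a translation, $\gamma_aR_a=\mu x_a$ with $\mu>0$. Consequently
$$
R_a=r_a\frac{x_a}{\|x_a\|}\quad\text{whenever }x_a\ne0,\qquad\text{where }r_a=\sqrt{M-\pi_a^2/3}. \tag{S.4}
$$

In the remaining steps, $k\to\infty$ along an arbitrary sequence of odd integers. It suffices to show that the minimizer is the triangle along some subsequence, so we pass to subsequences freely.

**Step 3. The mass concentrates in two halves.** Scale so that $\max_a\|x_a\|=1$. For $b\ne a$ we have $\|R_b\|\ge2\pi_a-1$. Hence $\pi_a\le0.8$ and $r_a\ge1/3$ for large $k$.

The mass cannot concentrate around a single point $z$. If $z\to0$, a point of norm one would have a rank of norm $1-o(1)$. If $\|z\|$ stays away from zero, (S.4) would contradict $\sum_a\pi_aR_a=0$.

Thus, for some fixed $\delta>0$, the pairs with $d_{ab}\ge\delta$ carry product mass at least $\delta$. By (S.3), one such pair has $\sum_c\pi_ce_{abc}=o(1)$. Let $t_c$ be the distance from $x_c$ to the line through this pair. By (4) and the law of cosines,
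$$
e_{abc}=\frac{2d_{ab}\,t_c^2}{d_{ac}d_{bc}(d_{ab}+d_{ac}+d_{bc})}\ge\frac{\delta\,t_c^2}{12}.
$$
So all but $o(1)$ of the mass lies within $o(1)$ of a line. The distribution of the coordinate along the line has a weak limit $\nu$, which is not a point mass.

Cut the line at a point that is not an atom of $\nu$, leaving mass $W\in(0,1)$ on one side. By (S.1), $(1-W)^2+W^2/3\le1/3$, so $W\ge1/2$. The same holds for the other side, so every such cut has $W=1/2$. Hence $\nu$ consists of two atoms of mass $1/2$.

We therefore have two groups, each of mass $1/2-o(1)$, within $o(1)$ of points $z$ and $z'$ that stay apart. Take $\|z\|\ge\|z'\|$. Computing the mean rank of the first group directly and by (S.4) gives
$$
\frac{z-z'}{2\|z-z'\|}=\bar r\,\frac z{\|z\|}+o(1),
$$
where $\bar r$ is the weighted mean of $r_a$ over the group. Hence the two directions agree asymptotically, and $\bar r\to1/2$. By the formula for $r_a$, one point $x_A$ of the group has mass $1/2+o(1)$.

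Rescale by a bounded factor so that $x_A=v$ is a unit vector. We may then take $z'=-sv$ for a constant $s\in(-1,1]$.

**Step 4. Location of the other points.** Consider points $x_c\ne x_A$ for which $d'=\|x_c-z'\|$ stays away from zero. Put $d=d_{cA}$, $u=u_{cA}$ and $u'=(x_c-z')/d'$. Then $\pi_c=o(1)$ and $R_c=(u+u')/2+o(1)$.

If $x_c=0$, then $\|R_c\|$ tends to $1$ or to $0$. The first contradicts $M\to1/3$. The second gives $\eta\ge(1/3-o(1))/k$ by (S.3), contradicting (S.2). So (S.4) applies, $\|R_c\|^2\to1/3$, and $\langle u,u'\rangle\to-1/3$.

Since $x_c$ is bounded and parallel to $R_c$, we also have $\langle x_c,u-u'\rangle\to0$. Together with $(1+s)x_c=sd\,u+d'u'$, this yields $d'=sd+o(1)$. Hence $s>0$, and in the limit
$$
d:d':\|x_A-z'\|\ =\ 1:s:\sqrt{1+2s/3+s^2}. \tag{S.5}
$$

This argument applies along every subsequence, so the points other than $x_A$ fall into two classes. The *near* points are uniformly within $o(1)$ of $z'$. The *stray* points, if there are any, satisfy (S.5) uniformly. Let $\sigma=o(1)$ be the total stray mass, and let $\alpha_s>0$ be the angle at $x_A$ in the limiting triangle (S.5).

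**Step 5. Parity.** Write $\pi_A=(k-j)/(2k)$. Then $j=o(k)$, and $j$ is odd because $k$ is odd. Let
$$
V=\sum_{b<c;\ b,c\ne A}\pi_b\pi_c\|u_{Ab}-u_{Ac}\|^2,
$$
so that $\|R_A\|^2=(1-\pi_A)^2-V$. Equation (S.4) at $A$ gives
$$
V+\eta=\frac j{3k}\Big(1+\frac jk\Big). \tag{S.6}
$$
The left side is nonnegative, so $j\ge1$.

Split $V=V_0+V_1+V_2$ according to the number of stray points in the pair. If there are no stray points, then $V_1=V_2=0$. Otherwise
$$
V_1=(1-\cos\alpha_s+o(1))\,\sigma,\qquad V_2\le2\sigma^2=o(V_1).
$$
In (S.3), keep only the triples containing $A$, and apply (4). The ratio $(d_{Ab}+d_{Ac})/d_{bc}$ tends to infinity for two near points. For one near point and one stray point, its limit is given by (S.5). Hence, for some $K\to\infty$,
$$
\eta\ge KV_0+(\theta_s-o(1))V_1,\qquad\theta_s=\frac12\Big(\frac{1+\sqrt{1+2s/3+s^2}}s-1\Big), \tag{S.7}
$$
where the second term is absent if there are no stray points. The function $\theta_s$ is strictly decreasing on $(0,1]$, and $\theta_1=\theta$. So in all cases $\eta\ge(\theta-o(1))V$.

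Since $(1+1/\theta)(\theta-2/3)=1/3$, equations (S.6) and (S.2) now give
$$
\frac j{3k}\le V+\eta\le\Big(1+\frac1\theta+o(1)\Big)\eta\le\frac{1+o(1)}{3k}.
$$
Thus $j=1$, $k\eta\to\theta(1-\theta)$ and $kV\to1-\theta$. Returning to (S.7), we find that $kV_0\to0$, $kV_1\to1-\theta$ and $s=1$. As $\cos\alpha_1=\theta$, it follows that $k\sigma\to1$. So for large $k$ there is exactly one stray point, and it has mass $1/k$.

**Step 6. The minimizer is the triangle.** Since $z'=-v$ stays away from the origin, the mean-rank argument of Step 3 gives a near point $x_B$ of mass $1/2+o(1)$. Any other near point $x_c$ would have $R_c=(u_{cB}-v)/2+o(1)$. By (S.4), it would also have $R_c=-v/\sqrt3+o(1)$. These are incompatible with $\|u_{cB}\|=1$.

The minimizer therefore has three points, of masses $h/k$, $h/k$ and $1/k$. None is at the origin, so all three attain the maximum $M$. Equality at $x_A$ and $x_B$ forces the angles there to have a common value $\alpha<\pi/2$. With $\zeta=2h\cos\alpha$, equality at the third point reads
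$$
h^2+1+\zeta+h^2/3=4h^2-\zeta^2+1/3,
$$
which is the equation in (7). ∎

## S.3 Proof of Theorem 4

(a) By (6) and Lemma 2,
$$
\Big(\frac T{\lambda n}\Big)^2\ge\frac{1-\sum_a\pi_a^3}3\ge\frac{1-\pi_{\max}^2}3.
$$
Now apply (5).

(b) Lemma 1(b) applies to every $m<\varepsilon n$, so $\varepsilon^*\ge\varepsilon$. Put $J=\lceil\log_4(3p)\rceil$ and $\beta=\{3(p-J-1)\}^{-1/2}$. Then $2^{-J}\le\beta$, and $\beta\sqrt p\to1/\sqrt3$ as $p\to\infty$. For large $p$, choose $0<s<2^{-J}$ with $(\beta+s)\sqrt p<1-\varepsilon$.

For $l=1,\dots,J$, reserve disjoint blocks of $\lceil4^{-l}/\beta^2\rceil$ coordinates. They use at most $1/(3\beta^2)+J=p-1$ coordinates, so one is spare. Let $v_l$ be a unit vector that is constant on block $l$ and zero elsewhere.

List the parts of the partition in any order, and cut the list at the partial sums of mass nearest to the multiples of $2^{-J}$. This gives $2^J$ nonempty groups. Any $2^{J-l}$ consecutive groups have total mass within $s$ of $2^{-l}$.

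Start from one point of mass one and bisect the list of groups $J$ times, using (8) with direction $v_l$ at level $l$. The resulting entries in block $l$ are at most $\beta+s$ in absolute value. Then split each group into its parts along the spare coordinate. The entries in that coordinate are bounded by the mass of the group, which is at most $\beta+s$. Since $\beta+s<\tau/(\lambda n)$, Lemma 3 applies. ∎

## S.4 Proof of Theorem 5

Let $m=n\varepsilon^*-1$. The case $m=0$ is trivial. Otherwise, averaging Lemma 1(a) over all sets $I$ of size $m$ gives
$$
\frac{nT}{\lambda D}\le\frac{n-m}{n-1}=1-\varepsilon^*+O(1/n). \tag{S.8}
$$

For $a\ne b$, the total weight between $C_a$ and $C_b$ has mean $D\pi_a\pi_b$. Changing the label of row $i$ changes this weight by at most $D_i$. By the Efron–Stein inequality, its variance is at most $\sum_iD_i^2\le D\max_iD_i=o(D^2)$.

The weights are diffuse, so the weight between $\widehat C_a$ and $\widehat C_b$ is $D\{\pi_a\pi_b+o_P(1)\}$. For the same reason, the rows outside these $k$ clusters have total degree $o_P(D)$.

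Give the $k$ fitted centroids the masses $\pi_a$, and let $R_a$ be their ranks. Summing (2) over $\widehat C_a$ gives
$$
\|\pi_aR_a+o_P(1)\|\le\frac{T|\widehat C_a|}{\lambda D}.
$$
With (S.8) and $|\widehat C_a|/n\to\pi_a$ in probability, this yields $\max_a\|R_a\|\le1-\varepsilon^*+o_P(1)$. Lemma 2 gives $\max_a\|R_a\|^2\ge(1-\sum_a\pi_a^3)/3$, which completes the proof. ∎
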